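\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Embeddings without Slow Rates for Projected and Extrinsic Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected sample means on smooth submanifolds can converge arbitrarily slowly. The cause is an expectation that is a focal point of its own nearest point.

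We show that this cause can be removed for all distributions at once, except for curves in the plane, where it never can. Every closed submanifold of $\R^d$, $d\geq3$, of any codimension, can be moved by a uniformly small isotopy so that no point is focal for any of its nearest points. Then every distribution with finite second moment has at most $d+1$ projected means. A unique mean obeys the classical central limit theorem with almost no inflation of the variance. A list of $d+1$ points estimates all means at the parametric rate, uniformly over distributions.

We also show that every closed Riemannian manifold has an isometric embedding without focal nearest points.
\end{abstract}

\section{Introduction}

Let $\Q\subset\R^d$ be a closed submanifold of dimension $k\geq1$. Here \emph{closed} means compact, $C^\infty$ and without boundary. Denote by $\Pi(z)$ the set of points of $\Q$ nearest to $z\in\R^d$. Let $Z$ be a random vector with expectation $\mu$ and finite covariance $\Sigma$, and let $\bar Z_n$ be the average of $n$ independent copies. The elements of $\Pi(\mu)$ are the \emph{projected means} of $Z$, and a measurable choice $m_n\in\Pi(\bar Z_n)$ is a \emph{projected sample mean}. For data on $\Q$ one speaks of \emph{extrinsic means} \cite{HL98,BP03,BP05}. We call the distribution of $Z$ \emph{smeary} if it has a single projected mean $m$ and $\sqrt n(m_n-m)$ is not tight.

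Sch\"otz \cite{Sch19} starts from an essentially arbitrary rate and builds a plane curve on which $m_n$ has that rate. We ask the opposite question. In applications the manifold is given, and the statistician chooses its embedding. Can it be chosen so that no distribution is smeary?

For round spheres and for the Veronese--Whitney embeddings of projective spaces, explicit formulas for $\Pi$ give a positive answer \cite{BP03,BP05}. The general central limit theorems in \cite{HL98,BP05} restrict the position of $\mu$. Intrinsic means are smeary already on circles and spheres \cite{HH15,EH19}, unless the support is restricted \cite{Pal26}, and diffusion means have been studied partly as a way to reduce the effect \cite{EHHS23}. Non-uniqueness, the other well-known defect of means, is forced by the topology of a closed manifold \cite{HL26} and rules out uniformly consistent point estimators \cite{HEH26}. One might expect smeariness to be forced as well, apart from a few symmetric spaces. We prove that neither the topology nor the Riemannian metric forces it.

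\subsection{Medial Axis and Focal Points}

For $p\in\Pi(z)$, the Hessian at $p$ of $q\mapsto\frac12\|q-z\|^2$ on $\Q$ is the positive semidefinite operator $H_{z,p}$ on $T_p\Q$ given by
\[
\ip{H_{z,p}v}{v}=\|v\|^2-\ip{z-p}{\II_p(v,v)},
\]
where $\II$ is the second fundamental form. We call $(z,p)$ a \emph{focal pair} if $p\in\Pi(z)$ and $H_{z,p}$ is singular. We call $\Q$ \emph{focal-free} if it has no focal pair. This is the geometric use of the word; in \cite{BP03} it refers to non-uniqueness.

The \emph{medial axis} $\mathcal M_\Q$ consists of the points with several nearest points. The slow rates of \cite{Sch19} occur in $\overline{\mathcal M_\Q}\setminus\mathcal M_\Q$. For a focal-free manifold this set is empty. Being focal-free is stronger than that: it characterizes both stable absence of smeariness and uniform parametric rates (Proposition~\ref{prop:char}).

The closest results we know are geometric. Weinstein \cite{Wei68} showed that every closed manifold of dimension at least two, other than $S^2$, has a metric and a point whose tangent cut locus contains no conjugate point. Lagunov \cite{Lag60} found bodies in $\R^3$ whose inscribed balls are all smaller than the radii of curvature of the boundary. Both constructions control one side of a hypersurface, and Weinstein handles the other side by changing the ambient metric. Here the ambient metric is fixed and all normal directions must be controlled together.

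\subsection{Our Construction}

If a manifold of bounded curvature is very dense in a region, then points of that region are too close to it to be focal. Suppose that such manifolds converge to a compact set $X$. Then only points outside $X$ matter, and they are governed by the shape of $X$ as seen from outside (Lemma~\ref{lem:limit}).

We first wind small parts of $\Q$ into spirals, so that in the limit they fill solid shells. Next we pull long thin whiskers out of the shells. The whiskers obstruct every ball large enough to produce a focal pair, including the balls that touch the whiskers themselves. This use of a thickened dense curve is Weinstein's idea. A hollow whisker would create new focal pairs near its axis. Our whiskers are part of the shells, so the spirals fill them too. The number of windings is chosen last.

\subsection{Outline}

Section~\ref{sec:res} characterizes focal-free manifolds statistically, states the two existence results, Theorems~\ref{thm:main} and~\ref{thm:iso}, and shows what cannot be improved. Section~\ref{sec:illu} gives the consequences for sample means and discusses examples. Section~\ref{sec:proofs} contains the proofs.

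\section{Results}\label{sec:res}

All distributions have finite second moment, $\eps\in(0,1)$, and compact sets converge in Hausdorff distance. Closeness of submanifolds in $C^r$ refers to their embeddings. The first part of the following lemma is classical.

\begin{lemma}\label{lem:local}\leavevmode
\begin{enumerate}
\item Suppose that $z$ belongs to no focal pair. Then $\Pi(z)=\{p_1,\dots,p_r\}$ is finite. Near $z$ there are smooth maps $\pi_i$ with $\pi_i(z)=p_i$ and $\Pi(y)\subseteq\{\pi_1(y),\dots,\pi_r(y)\}$. The derivative of $\pi_i$ at $z$ is the orthogonal projection to $T_{p_i}\Q$ followed by $H_{z,p_i}^{-1}$.
\item If $\Pi(\mu)=\{m\}$, the pair $(\mu,m)$ is focal and $\Sigma$ is invertible, then $\sqrt n\|m_n-m\|\to\infty$ in probability.
\end{enumerate}
\end{lemma}

A closed submanifold is not convex, so its medial axis is not empty. Uniform statements must therefore allow several guesses. An \emph{$N$-list estimator} is a set $\mathcal L_n$ of at most $N$ points that depend measurably on the sample. Its risk is
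\[
\mathcal R(\mathcal L_n):=\E\Big[\max_{m\in\Pi(\mu)}\dist(m,\mathcal L_n)^2\Big].
\]

\begin{proposition}\label{prop:char}
The following are equivalent.
\begin{enumerate}
\item $\Q$ is focal-free.
\item For every $R>0$, no manifold sufficiently $C^2$-close to $\Q$ admits a smeary distribution with $\|\mu\|\leq R$.
\item For every $R>0$ there are $N$, $C$ and $N$-list estimators with $\mathcal R(\mathcal L_n)\leq C\tr(\Sigma)/n$ for all $n$ and all distributions with $\|\mu\|\leq R$.
\end{enumerate}
\end{proposition}

We need a quantitative version of (i) that makes sense for any compact $X\subset\R^d$. A \emph{contact} of $X$ is a triple $(p,u,c)\in X\times S^{d-1}\times[0,\infty)$ with
\[
\ip{u}{q-p}\leq\tfrac c2\|q-p\|^2\qquad\text{for all }q\in X.
\]
For $c>0$ this says that $p$ is a point of $X$ nearest to $p+u/c$. For $c=0$ it describes a supporting hyperplane. Set
\[
\kappa_X(p,u):=\limsup_{X\setminus\{p\}\ni q\to p}\frac{2\ip{u}{q-p}}{\|q-p\|^2}.
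\]
We call $X$ \emph{$\eps$-regular} if $\kappa_X(p,u)<\eps c$ at every contact. This property is invariant under scaling.

At a contact of a closed submanifold, $u$ is a normal vector and $\kappa_\Q(p,u)$ is the maximum of $\ip{u}{\II_p(v,v)}$ over unit vectors $v$. Hence an $\eps$-regular $\Q$ is focal-free, and
\begin{equation}\label{eq:hess}
H_{z,p}\geq(1-\eps)I\qquad\text{for all }z\in\R^d,\ p\in\Pi(z).
\end{equation}

A sequence of closed submanifolds $\Q_j$ is \emph{tame} if there is a compact set $\mathcal K\subset C^2([-1,1],\R^d)$ of curves with $\gamma'(0)\neq0$ that has the following property. For every $j$, every $p\in\Q_j$ and every line in $T_p\Q_j$, some $\gamma\in\mathcal K$ lies in $\Q_j$, has $\gamma(0)=p$ and is tangent to that line. By the Arzel\`a--Ascoli theorem, it suffices to find such curves with bounded $C^3$-norms and with $\|\gamma'(0)\|$ bounded below. A fixed diffeomorphism of $\R^d$ preserves tameness.

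\begin{lemma}\label{lem:limit}
If a tame sequence $\Q_j$ converges to an $\eps$-regular compact set, then $\Q_j$ is $\eps$-regular for all large $j$. In particular, $\eps$-regularity of closed submanifolds is a $C^2$-open condition.
\end{lemma}

For $\xi=(w,c)\in\R^d\times\R$ let $\varphi_\xi(q):=\frac c2\|q\|^2-\ip wq$, and let $\mathbb H:=\{\xi:\|\xi\|=1,\ c\geq0\}$. For $c>0$ the minimizers of $\varphi_\xi$ on $\Q$ form the set $\Pi(w/c)$. Let $N(\Q)$ be the supremum over $\xi\in\mathbb H$ of the number of minimizers.

\begin{theorem}\label{thm:main}
Let $d\geq3$ and let $\Q\subset\R^d$ be any closed submanifold. For every $\eps$ there is a diffeomorphism $\Psi$ of $\R^d$, isotopic to the identity, with $\sup_x\|\Psi(x)-x\|<\eps$, such that $\Psi(\Q)$ is $\eps$-regular and $N(\Psi(\Q))\leq d+1$.
\end{theorem}

With additional dimensions, the Riemannian metric can be prescribed.

\begin{theorem}\label{thm:iso}
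Let $(M,g)$ be a closed Riemannian manifold of dimension $k$, and let $f\colon M\to\R^{d_0}$ be smooth. There is $d\geq d_0$, depending only on $k$ and $d_0$, with the following property. For every $\eps$ there are $L>0$ and a smooth embedding $F\colon M\to\R^d$ such that $F/L$ is isometric, $F(M)$ is $\eps$-regular, and $\sup_M\|F-(f,0)\|<\eps$.
\end{theorem}

\begin{remark}[The means move little]
Extrinsic means, viewed as points of $M$, are the same for $F$ and $F/L$. For a random point $Y$ of $M$, they minimize $x\mapsto(\E\|F(Y)-F(x)\|^2)^{1/2}$. This function is within $2\eps$ of its counterpart for $f$. Thus, as $\eps\to0$, the new means accumulate only at means for $f$. The same holds in Theorem~\ref{thm:main}.
\end{remark}

Theorem~\ref{thm:main} fails for $d=2$, and uniform closeness cannot be replaced by $C^1$-closeness. Let $\tau_\Q:=\dist(\Q,\mathcal M_\Q)$ be the reach \cite{Fed59}. Let $b_\Q$ be half the length of the shortest chord that is normal to $\Q$ at both ends.

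\begin{proposition}\label{prop:obst}\leavevmode
\begin{enumerate}
\item No closed submanifold of $\R^2$ is focal-free. If it is connected, real-analytic and not a circle, then it carries a smeary distribution.
\item If $\tau_\Q<b_\Q$ and $d'\geq d$, then no submanifold of $\R^{d'}$ sufficiently $C^1$-close to $\Q$ is focal-free.
\end{enumerate}
\end{proposition}

The geometric facts behind this proposition are known. Part (i) rests on the classical inscribed-circle proof of the four-vertex theorem, see \cite{PZ22}, and part (ii) on \cite{AKC19}.

\section{Illustration}\label{sec:illu}

The next statement needs no assumption on the support, on a density, or on the position of the expectation.

\begin{corollary}\label{coro}
Let $\Q$ be an $\eps$-regular closed submanifold, for example one given by Theorem~\ref{thm:main} or Theorem~\ref{thm:iso}. Then $N:=N(\Q)$ is finite, and there are a constant $C$ and $N$-list estimators $\mathcal L_n$ such that every distribution satisfies the following.
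\begin{enumerate}
\item It has at most $N$ projected means, and
\[
\limsup_{n\to\infty}n\,\E\big[\dist(m_n,\Pi(\mu))^2\big]\leq(1-\eps)^{-2}\tr(\Sigma).
\]
\item If the projected mean $m$ is unique, then $\sqrt n(m_n-m)\to\mathcal N(0,A\Sigma A)$ in distribution, where $A$ is symmetric, has range $T_m\Q$, and $\|A\|\leq(1-\eps)^{-1}$.
\item $\mathcal R(\mathcal L_n)\leq C\tr(\Sigma)/n$ for all $n\geq1$.
\end{enumerate}
\end{corollary}

\begin{remark}[On Corollary~\ref{coro}]
The Euclidean mean has $n\E\|\bar Z_n-\mu\|^2=\tr(\Sigma)$, so the projection costs almost nothing asymptotically. One cannot take $\eps=0$ in \eqref{eq:hess}: applied to short normal vectors of both signs, it would give $\II=0$.

For data on $\Q$ we have $\tr(\Sigma)\leq\diam(\Q)^2$. By (iii) and Markov's inequality, the balls of radius $\diam(\Q)\sqrt{C/(\alpha n)}$ around the points of $\mathcal L_n$ contain all extrinsic means with probability at least $1-\alpha$. This holds for every distribution and every $n$.
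\end{remark}

\begin{remark}[Ellipse]
On the ellipse with semi-axes $a>b$, the point $(a-b^2/a,0)$ has the single nearest point $(a,0)$, and this pair is focal. Moreover $\tau_\Q=b^2/a<b=b_\Q$. So focal pairs survive every deformation within the plane and every $C^1$-small deformation in space. A suitable uniformly small deformation in $\R^3$ removes them all. By Lemma~\ref{lem:limit}, the new curve can be taken real-analytic.
\end{remark}

\begin{remark}[Standard embeddings]
If $\Q$ lies on a sphere, then the center forms a focal pair with every point of $\Q$. Thus round spheres and Veronese--Whitney embeddings, although free of smeariness, fail both (ii) and (iii) of Proposition~\ref{prop:char}. Theorem~\ref{thm:main} gives something new even for them.
\end{remark}

\begin{remark}[Limitations]
Our embeddings are tightly folded, have small reach and are not equivariant. We do not control $C$, nor the sample size from which the normal approximation is accurate. The theorems decide whether slow rates can be avoided. They do not claim an advantage at moderate sample sizes.
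\end{remark}

\section{Proofs}\label{sec:proofs}

We write $B(x,r)$ for the open ball.

\subsection{Lemma~\ref{lem:local}}

(i) More generally, suppose that all minimizers of $\varphi_\xi$ on $\Q$ are nondegenerate. They are isolated, hence finite in number. By the implicit function theorem, for $\xi'$ near $\xi$ there is exactly one critical point $\pi_i(\xi')$ of $\varphi_{\xi'}|_\Q$ near the $i$-th minimizer, and it depends smoothly on $\xi'$. By compactness, all minimizers of $\varphi_{\xi'}$ are among these points. Now take $\xi=(z,1)$ and $\xi'=(y,1)$. Differentiating the condition that $\pi_i(y)-y$ is normal to $\Q$ gives the stated derivative.

(ii) Let $G(q):=\frac12\|q-\mu\|^2-\frac12\|m-\mu\|^2\geq0$ on $\Q$, and let $\Delta_n:=\bar Z_n-\mu$. The point $m_n$ minimizes $G(q)-\ip{\Delta_n}{q-m}$, so
\[
\|\Delta_n\|\,\|m_n-m\|\geq\ip{\Delta_n}{q-m}-G(q)\qquad\text{for all }q\in\Q.
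\]
Let $\gamma$ be a geodesic through $m$ whose unit tangent $v$ lies in the kernel of $H_{\mu,m}$. Then $G(\gamma(t))=o(t^2)$. For fixed $s>0$, the choices $q=\gamma(\pm s/\sqrt n)$ give
\[
\|\sqrt n\Delta_n\|\cdot\sqrt n\|m_n-m\|\geq s\,|\ip{\sqrt n\Delta_n}{v}|-o_{\mathbb P}(1).
\]
Since $\sqrt n\Delta_n$ has a nondegenerate Gaussian limit and $s$ is arbitrary, the claim follows. \qed

\subsection{Proposition~\ref{prop:char}}\label{ssec:char}

\emph{(i) implies (ii).} If manifolds converging to $\Q$ in $C^2$ had focal pairs $(z_j,p_j)$ with $\|z_j\|\leq R$, a subsequence would converge to a focal pair of $\Q$. In the absence of such pairs, Lemma~\ref{lem:local}(i) and the delta method exclude smeariness.

\emph{(ii) implies (i).} Let $(z,p)$ be focal; then $z\notin\Q$. For small $t>0$, the map
\[
q\mapsto z+(1+t\|q-p\|^4)(q-z)
\]
is an embedding of $\Q$ close to the inclusion, with the same $2$-jet at $p$. On its image, $p$ is the only point nearest to $z$. By Lemma~\ref{lem:local}(ii), $\mathcal N(z,I)$ is smeary.

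\emph{(i) implies (iii).} The map $\xi(z):=(z,1)/\|(z,1)\|$ is $1$-Lipschitz. Let $K\subseteq\mathbb H$ be a compact set of parameters for which all minimizers are nondegenerate; here $K=\xi(\overline{B(0,R)})$. By the proof of Lemma~\ref{lem:local}, $K$ is covered by finitely many balls $B(\xi_j,r_j)$, $\xi_j\in K$, such that on $B(\xi_j,3r_j)$ all minimizers are values of Lipschitz maps $\pi_{j,1},\dots,\pi_{j,N_j}$ into $\Q$. Here $N_j$ is the number of minimizers of $\varphi_{\xi_j}$. Put $N:=\max N_j$ and $r:=\min r_j$.

For $y\in\R^d$ take the first $j$ with $\xi(y)\in B(\xi_j,2r_j)$, and set $\mathcal L(y):=\{\pi_{j,i}(\xi(y)):i\leq N_j\}$. If there is no such $j$, let $\mathcal L(y)$ be a fixed point of $\Q$. We claim that for some $C'$,
\[
\max_{m\in\Pi(\mu)}\dist(m,\mathcal L(y))\leq C'\|y-\mu\|\qquad\text{whenever }\xi(\mu)\in K.
\]
If $\|y-\mu\|<r$, then $j$ exists and $\xi(\mu)\in B(\xi_j,3r_j)$, so the Lipschitz bounds apply. Otherwise the left side is at most $\diam(\Q)\|y-\mu\|/r$. Hence $\mathcal L_n:=\mathcal L(\bar Z_n)$ has the required risk.

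\emph{(iii) implies (i).} Let $(z,p)$ be focal, with unit kernel vector $v$, and let $R>\|z\|+\|p\|$. Fix $t\in(0,1)$ and put $z_t:=z+t(p-z)$. Then $\Pi(z_t)=\{p\}$ and $H_{z_t,p}=(1-t)H_{z,p}+tI$. So $\Pi$ is single-valued and smooth near $z_t$, with derivative $v/t$ in direction $v$.

For $i=0,\dots,N$ let $\mu_i:=z_t+iv/(N\sqrt n)$ and $\mathbb P_i:=\mathcal N(\mu_i,I)^{\otimes n}$. For large $n$ the $N+1$ points $\Pi(\mu_i)$ are at least $1/(2Nt\sqrt n)$ apart. Thus, for any $N$-list estimator, one of the events
\[
A_i:=\big\{\dist(\Pi(\mu_i),\mathcal L_n)\geq1/(4Nt\sqrt n)\big\}
\]
occurs. Choose $i$ with $\mathbb P_0(A_i)\geq1/(N+1)$. By the Cauchy--Schwarz inequality,
\[
\mathbb P_0(A_i)^2\leq\mathrm e^{n\|\mu_i-\mu_0\|^2}\,\mathbb P_i(A_i)\leq\mathrm e\,\mathbb P_i(A_i).
\]
Under $\mathbb P_i$ we obtain $n\mathcal R(\mathcal L_n)\geq\mathrm e^{-1}(4N(N+1)t)^{-2}$. For small $t$ this contradicts (iii). \qed

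\subsection{Lemma~\ref{lem:limit}}

We record four elementary facts, which are also used later.
\begin{description}
\item[(F1)] If $X_j\to X$, then a limit of contacts of $X_j$ with bounded $c_j$ is a contact of $X$.
\item[(F2)] If $(p,u,c)$ is a contact of $X$ and $\gamma$ is a $C^2$-curve in $X$, defined around $0$, with $\gamma(0)=p$ and $\gamma'(0)\neq0$, then $\ip{u}{\gamma''(0)}\leq\kappa_X(p,u)\|\gamma'(0)\|^2$.
\item[(F3)] A contact of a finite union of compact sets is a contact of each member containing $p$, and $\kappa$ is the maximum over these members. In particular, a finite union of closed balls of radius $r$ has $\kappa=-1/r$ at every contact. It is therefore $\eps$-regular.
\item[(F4)] Suppose that near $p=\Gamma(x)$ the set $X$ is the image of a convex set under a local diffeomorphism $\Gamma$. Then $\kappa_X(p,u)\leq\|D^2\Gamma(x)\|\,\|D\Gamma(x)^{-1}\|^2$ at every contact $(p,u,c)$.
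\end{description}
(F1) and (F3) follow from the definitions. In (F2), the contact inequality forces $\ip{u}{\gamma'(0)}=0$. In (F4), it forces $\ip{u}{D\Gamma(x)(x'-x)}\leq0$ for all $x'$ in the convex set. Both claims then follow from Taylor's formula.

Let $X$ be the limit of $\Q_j$. Suppose that infinitely many $\Q_j$ have a contact $(p_j,u_j,c_j)$ with $\kappa_j:=\kappa_{\Q_j}(p_j,u_j)\geq\eps c_j$. By tameness,
\[
\kappa_j=\ip{u_j}{\gamma_j''(0)}/\|\gamma_j'(0)\|^2
\]
for some $\gamma_j\in\mathcal K$ in $\Q_j$ with $\gamma_j(0)=p_j$. So $\kappa_j$, and hence $c_j$, is bounded. Along a subsequence, the contacts converge to a contact $(p,u,c)$ of $X$, and $\gamma_j$ converges in $\mathcal K$ to a curve in $X$. By (F2), $\kappa_X(p,u)\geq\lim\kappa_j\geq\eps c$, a contradiction.

Finally, a $C^2$-convergent sequence of embeddings with an embedding as its limit is tame: use the images of the unit speed geodesics of a fixed metric. This gives openness. \qed

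\subsection{Theorem~\ref{thm:main}}

Let $O(\theta)$ be the rotation by $\theta$ in the first coordinate plane. Dense curves with bounded derivatives come from slowly moving circles.
\begin{description}
\item[(F5)] Let $(x,r,P)\colon[0,1]\to\R^l\times(0,\infty)\times SO(l)$ be smooth, $l\geq2$. Consider
\[
t\mapsto x(t/T)+r(t/T)P(t/T)O(t)e_1,\qquad0\leq t\leq T.
\]
As $T\to\infty$, each derivative of positive order has norm $r(t/T)+o(1)$, uniformly in $t$. The image converges to the union of the circles $x(s)+r(s)P(s)O(\R)e_1$, $s\in[0,1]$.
\end{description}
Indeed, every derivative that falls on $x$, $r$ or $P$ produces a factor $1/T$.

\paragraph{Step 1: A spiral that fills a shell.}
Put $l:=d-k+1\geq2$ and $\mathcal A:=\{y\in\R^l:4\leq\|y\|\leq5\}$. Fix a smooth $\chi\colon\R\to\R$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$ and $\chi(t)=t$ for $t\geq1$. For $T\in2\pi\mathbb N$ and a smooth $P\colon\R\to SO(l)$ equal to $I$ outside $(0,1)$, define
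\begin{align*}
r(t)&:=4+t/T+\chi(t-T)-\chi(-t),\\
\theta(t)&:=t-1-\chi(t-T-1)+\chi(-t-1),\\
V(t)&:=P(t/T)\,O(\theta(t)).
\end{align*}
Then $r'>0$. The rotation $V(t)$ is constant for $t\leq-2$ and equals $I$ for $t\geq T+2$. Also $r(-2)>1$ and $r(T+2)<8$. Hence
\[
\Theta(y):=V\big(r^{-1}(\|y\|)\big)\,y
\]
is a norm-preserving diffeomorphism of $\R^l$ that equals the identity for $\|y\|\geq8$. It is isotopic to the identity through such maps. To see this, modify $r^{-1}$ on $[0,1]$ so that it is constant near $0$ and stays below $-2$, which does not change $\Theta$. Then interpolate linearly between this function and the constant $T+2$.

The image of the axis $\R e_1$ consists of the two strands $\pm r(t)V(t)e_1$, $r(t)\geq0$, which join in a straight segment through $0$. On $[-1,T+1]$ we have $\theta'=1$ and $r>2$, and elsewhere $r'\geq1$. So if $T$ is large, depending on $P$, the strands have speed at least $1$, and their first three derivatives are bounded independently of $P$ and $T$.

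Choose $P_j$ such that the points $(4+s)P_j(s)e_1$, $s\in[0,1]$, are $1/j$-dense in $\mathcal A$. Then choose $T_j\to\infty$ fast enough. By (F5), the parts of the strands with $0\leq t\leq T_j$ converge to $\mathcal A$. The other parts converge to the union $\Lambda$ of the regular arcs
\begin{align*}
&\pm(4-\chi(-t))\,O\big(t-1+\chi(-t-1)\big)e_1,&&-4\leq t\leq0,\\
&\pm(5+\chi(t))\,O\big(t-1-\chi(t-1)\big)e_1,&&t\geq0.
\end{align*}
The radius is strictly monotone along each arc. Thus $\Lambda$ is a smooth one-dimensional submanifold with four boundary points, and it meets $\mathcal A$ only in these. A norm-preserving homeomorphism of $\R^l$ carries $\mathcal A\cup\Lambda$ to $\mathcal A\cup\R e_1$. Consequently $B(0,10)\setminus(\mathcal A\cup\Lambda)$ has at most four components, and each has a point of $\partial\mathcal A\setminus\Lambda$ in its boundary.

\paragraph{Step 2: Spirals in $\Q$.}
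Let $\delta:=\eps/8$. Cover $\Q$ by finitely many open sets $U_i$ of diameter less than $\delta$ with charts $(U_i,U_i\cap\Q)\cong(\R^d,\R^k\times\{0\})$, centered at distinct points. In the $i$-th chart define
\[
\iota_i(\vartheta,y):=b\big((20+y_1)\vartheta,\,y_2,\dots,y_l\big),\qquad\vartheta\in S^{k-1},\ \|y\|<10.
\]
For small $b>0$ the images $G_i\subset U_i$ are disjoint open sets. In $G_i$, the manifold $\Q$ corresponds to $y\in\R e_1$. Every component of $U_i\setminus\Q$ meets $G_i$.

Let $\Xi_j$ act as $\mathrm{id}\times\Theta_j$ on each $G_i$ and as the identity elsewhere. The sequence $\Xi_j(\Q)$ is tame. Where $\|y\|<9$, use short curves that move along a great circle in $\vartheta$ and along the image of the axis in $y$. Elsewhere use short geodesics of $\Q$. The sequence converges to
\[
X_0=\Q_0\cup D,\qquad D:=\bigcup_i\iota_i(S^{k-1}\times\mathcal A),
\]
where $\Q_0$ arises from $\Q$ by replacing the axis with $\Lambda$ in every $G_i$. Both $\Q_0$ and $D$ are compact smooth submanifolds with boundary, of dimensions $k$ and $d$.

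By Step 1, each $G_i\setminus X_0$ has finitely many components. On the boundary of each choose a point $o\in(G_i\cap\partial D)\setminus\Q_0$, called a \emph{root}. We may assume that $\partial D$ is flat near every root. Indeed, write $\partial D$ as a graph over its tangent plane, and subtract the graph function multiplied by a cutoff supported in a small ball. This defines a diffeomorphism that is $C^1$-close to the identity and supported in $G_i\setminus\Q_0$. We compose all $\Xi_j$ with it. They still preserve each $G_i$, so they move points by less than $\delta$.

Thus there are $a>0$ and, at each root, orthonormal coordinates $(t,v)\in\R\times\R^{d-1}$ in which $X_0=\{t\leq0\}$ on the cylinder $\{|t|,\|v\|\leq4a\}$. We take these cylinders disjoint and contained in the sets $G_i$.

\paragraph{Step 3: Where the whiskers must go.}
Round off the corner of the quadrant: let $J\subset[0,\infty)^2$ be closed and convex with smooth boundary, equal to the quadrant outside $B(0,a)$. Then $J+[0,\infty)^2\subseteq J$. In the coordinates of a root $o$, define a horn and a point beyond its tip by
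\[
\mathcal H_o:=\{(t,v):0\leq t\leq a,\ \|v\|\leq a,\ (t,\|v\|)\notin\operatorname{int}J\},\qquad x_o:=(2a,0).
\]
Let $X_1$ be the union of $X_0$ and all horns. Let $X_2$ be the union of $X_1$ and the segments $[o,x_o]$. Put $U:=\bigcup U_i\supset X_2$.

\emph{Claim.} Every $y\in U\setminus X_1$ is joined to some $x_o$ by a path in $U\setminus X_1$ of diameter less than $2\delta$.

If $y$ is in a cylinder $\{|t|,\|v\|\leq3a\}$, increase $t$ until $t>a$, and then go straight to $x_o$. This avoids $X_1$. If $y$ is another point of some $G_i$, follow a path in $G_i\setminus X_0$ towards a root until it first meets such a cylinder. In both cases the whole path stays in $G_i$. Otherwise $y\in U_i\setminus\Q$ for some $i$, and we follow a path in $U_i\setminus\Q$ that ends in $G_i$. The sets $X_1$ and $\Q$ agree outside a compact subset of the open set $\bigcup G_{i'}$. So the path reaches some $G_{i'}$ before it can meet $X_1$, and the previous cases apply. This proves the claim.

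By (F3), (F4) and compactness, there is $K_0\geq1$ such that $\kappa_{X_0}\leq K_0$ at all contacts. Enlarge $K_0$ so that it also bounds the curvature of $\partial J$. Choose $0<\eta\leq\eps/K_0$ such that the closed $2\eta$-neighborhood of $X_2$ lies in $U$. Choose a finite set $Y\subset U\setminus X_1$ with
\begin{equation}\label{eq:net}
\dist(z,X_2)\leq2\eta\quad\Longrightarrow\quad\dist(z,X_1\cup Y)\leq\eta/2.
\end{equation}

Join each point of $Y$ to some $x_o$ as in the claim. Let $S_o$ be the union of $\{x_o\}$ and the paths ending there. It is compact, connected and disjoint from $X_1$. Choose $\varrho>0$ such that $3\varrho$ is smaller than $\delta$ and than every $\dist(S_o,X_1)$. Cover $S_o$ by finitely many open balls of radius $\varrho$ with centers in $S_o$, one of them $x_o$. Their union $\Omega_o'$ is connected. Let $\Omega_o$ be the union of the concentric closed balls of radius $2\varrho$, and let $\Omega:=\bigcup_o\Omega_o$. Then
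\[
Y\subset\Omega,\qquad\Omega\cap X_1=\emptyset,\qquad\Omega_o\subset B(x_o,3\delta).
\]

\paragraph{Step 4: The whiskers.}
For $\nu\in\mathbb N$ and each root, there is a smooth unit speed curve $\beta=\beta_{o,\nu}\colon[0,\ell]\to\R^d$, $\ell=\ell_{o,\nu}$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\beta(t)=(t,0)$ for $t\leq2a$, and $\|\beta(\ell)-x_o\|\to\varrho$ as $\nu\to\infty$;
\item $\beta''$ and $\beta'''$ are bounded independently of $\nu$;
\item $\beta([2a,\ell])\to\Omega_o$ as $\nu\to\infty$;
\item for each $\nu$, the curves are embedded and pairwise disjoint.
\end{enumerate}
To construct it, continue $[o,x_o]$ by a fixed arc in $B(x_o,2\varrho)$ that merges into a circle of radius $\varrho$ around $x_o$. The points $x+\varrho Pe_1$ with $(x,P)\in\Omega_o'\times SO(d)$ form a dense subset of $\Omega_o$. Move the circle along a smooth loop in this connected parameter space. Take the loop constant near its ends and passing through enough parameters for these points to be $1/\nu$-dense in $\Omega_o$. Then (F5), with $T$ large, gives (a), (b) and (c).

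Since $d\geq3$, general position \cite[Chapters 2 and 3]{Hir76} gives (d) after an arbitrarily $C^3$-small perturbation that keeps the initial segments. This is the only step that needs $d\geq3$. Reparametrization by arc length preserves the bounds.

For $\rho>0$ consider the model set $\{(t,v):(t,\|v\|-\rho)\notin\operatorname{int}J\}$. It is a half-space joined smoothly to an infinite solid cylinder of radius $\rho$. Close off the cylinder by a smooth, convex, rotationally symmetric cap in $\{\ell-\rho\leq t\leq\ell\}$, and call the result $E$. The outer normal of $E$ has nonnegative $t$-component and nonnegative radial component. With the sign convention of $\kappa$, the parallels of $\partial E$ therefore have nonpositive normal curvature, and the meridians have curvature at most $K_0$. So $\kappa_E\leq K_0$ at outer normals.

Let $W$ be the closure of $E\cap\{t>0\}$. The vector field $\partial_t+v\cdot\partial_v$ points strictly out of $E$ along $\partial E$. Hence
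\[
E=\{(t,v):t\leq\phi(\mathrm e^{-t}v)\}
\]
for a smooth function $\phi\geq0$ with compact support. Apply the isotopy extension theorem \cite[Chapter 8]{Hir76} to the graphs of $s\phi$, $0\leq s\leq1$. It gives an isotopy that carries $\{t\leq0\}$ onto $E$ and is supported in any prescribed neighborhood of $W$.

Extend $\beta$ slightly beyond its ends, and put $\Gamma(t,v):=\beta(t)+\sum_iv_in_i(t)$. Here $(n_i)$ is the parallel orthonormal frame of the normal bundle for which $\Gamma$ is the identity on $\{t\leq2a\}$. For large $\nu$, (c) and (d) show that $\Gamma$ is injective on the compact set $\mathcal H_o\cup([0,\ell]\times\{0\})$. It is also a local diffeomorphism there. Hence it embeds a neighborhood of that set. We take these neighborhoods so small that their images are disjoint for different roots, lie in $B(x_o,3\delta)$, and meet $X_0$ exactly where $t\leq0$.

Choose $\rho=\rho_\nu\to0$ so small that the neighborhoods contain $W$. Transporting the isotopies by $\Gamma$ gives a diffeomorphism $\Phi_\nu$ that is isotopic to the identity, moves points by less than $6\delta$, and satisfies
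\[
X^\nu:=\Phi_\nu(X_0)=X_0\cup\bigcup_o\Gamma(W).
\]
We have $X_1\subseteq X^\nu$ and $X^\nu\to X_2\cup\Omega$.

\paragraph{Step 5: $X^\nu$ is $\eps$-regular for large $\nu$.}
Otherwise, along a subsequence, there are contacts $(p_\nu,u_\nu,c_\nu)$ of $X^\nu$ with $\kappa_\nu:=\kappa_{X^\nu}(p_\nu,u_\nu)\geq\eps c_\nu$. We may assume that one of the following two cases holds throughout.

\emph{Case 1: $p_\nu$ lies in $X_0$, or on a whisker with $t<2a$.} Near $p_\nu$, the set $X^\nu$ agrees with $X_0$ or with the model $E$. So $\kappa_\nu\leq K_0$, and $c_\nu\leq K_0/\eps\leq1/\eta$. Therefore $B(p_\nu+\eta u_\nu,\eta)$ misses $X^\nu$. For large $\nu$, its center is within $2\eta$ of $X_2$, and every point of $X_1\cup Y$ is within $\eta/4$ of $X^\nu$. This contradicts \eqref{eq:net}.

\emph{Case 2: $p_\nu$ lies on the whisker of a fixed root $o$, with coordinate $t_\nu\geq2a$.} The model is convex there. Since $n_i'=-\ip{n_i}{\beta''}\beta'$, property (b) and (F4) bound $\kappa_\nu$ from above. So $c_\nu$ is bounded, and by (F1) a subsequence converges to a contact $(p,u,c)$ of $X_2\cup\Omega$. By (c), $p\in\Omega$, so this is a contact of $\Omega$.

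In particular $p$ is not interior to $\Omega$, which gives $\|p-x_o\|\geq2\varrho$. By (a), $t_\nu$ eventually has distance more than $\varrho/2$ from both $2a$ and $\ell$. Thus $p_\nu=\beta(t_\nu)+\rho_\nu u_\nu$ lies on the round tube. The principal curvatures there are
\[
-\frac1{\rho_\nu}\qquad\text{and}\qquad\frac{\lambda_\nu}{1-\rho_\nu\lambda_\nu},\qquad\text{where }\lambda_\nu:=\ip{u_\nu}{\beta''(t_\nu)}.
\]
By (b) and (c), a subsequence of the arcs $s\mapsto\beta(t_\nu+s)$, $|s|\leq\varrho/2$, converges in $C^2$ to a unit speed arc in $\Omega$ through $p$. By (F2) and (F3), $\lim\lambda_\nu\leq-1/(2\varrho)$. So eventually $\kappa_\nu<0\leq\eps c_\nu$, a contradiction.

\paragraph{Step 6: Conclusion.}
Fix $\nu$ such that $X^\nu$ is $\eps$-regular. As $j\to\infty$, the manifolds $\Phi_\nu(\Xi_j(\Q))$ form a tame sequence with limit $X^\nu$. By Lemma~\ref{lem:limit}, they are $\eps$-regular for large $j$. The map $\Phi_\nu\circ\Xi_j$ is isotopic to the identity and moves points by less than $7\delta$.

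It remains to bound the number of minimizers. Consider $d+2$ first-order jets $(q_i,L_i)\in\R^d\times\R^{d\times k}$, and $\xi=(w,c)\in S^d$ with $cq_i\neq w$ for all $i$. The conditions
\[
L_i^{\top}(cq_i-w)=0\quad\text{for all }i,\qquad\varphi_\xi(q_1)=\dots=\varphi_\xi(q_{d+2})
\]
are $(d+2)k+d+1$ independent polynomial equations. The tuples of jets that satisfy them for some $\xi$ form a semialgebraic set of codimension greater than $(d+2)k$. This set is a finite union of submanifolds. By the multijet transversality theorem \cite[Theorem II.4.13]{GG73}, applied in finitely many charts, a generic smooth map $\Q\to\R^d$ has no $d+2$ distinct points with such jets.

If $\xi\in\mathbb H$ and a point $q$ of the manifold satisfies $cq=w$, then $q$ is the only minimizer of $\varphi_\xi$. So an arbitrarily $C^\infty$-small perturbation of our embedding achieves $N\leq d+1$. It remains $\eps$-regular by Lemma~\ref{lem:limit}, and it is induced by an ambient isotopy that moves points by less than $\delta$. \qed

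\subsection{Theorem~\ref{thm:iso}}

We use Nash's theorem \cite{Nas56}: every closed Riemannian $k$-manifold has a smooth isometric embedding into $\R^{N_0}$, with $N_0$ depending only on $k$. Wrapping a large multiple of such an embedding around a flat torus is a familiar way to bound its curvature, see \cite{Gro22}. We move the torus around so that it fills a union of balls, and we do this without any error in the metric.

Put
\[
N_1:=2k+2,\qquad N_2:=1+d_0+N_1+N_0,\qquad l:=2N_2+N_1,\qquad d:=d_0+5l,
\]
and regard $\R^{d_0}$ as a subspace of $\R^d$. Let $\varrho:=\eps/4$. Choose finitely many distinct points $x_i\in M$ such that the balls $B(z_i,\varrho)$, $z_i:=f(x_i)$, cover $f(M)$. Precompose $f$ with a smooth map that collapses small disjoint discs $U_i$ to their centers $x_i$. This changes $f$ by less than $\varrho$, and now $f=z_i$ on $U_i$.

Let $\Omega:=\bigcup_i\overline{B(z_i,2\varrho)}\subset\R^d$. For each $\eta>0$ we construct an embedding $F$ that induces the metric $L^2g$ for some $L$, satisfies $\|F-f\|\leq2\varrho$, and has an $\eta$-dense subset of $\Omega$ as its image. The images will be tame as $\eta\to0$. Then (F3) and Lemma~\ref{lem:limit} finish the proof.

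\paragraph{Targets and subspaces.}
Fix an $l$-dimensional subspace $E_0\perp\R^{d_0}$. Choose finitely many targets
\[
z_{i(j)}+(t_j+\varrho)u_j,\qquad|t_j|<\varrho,\quad\|u_j\|=1,
\]
that are $\eta/2$-dense in $\Omega$. After small changes of the $u_j$, which keep the targets $\eta$-dense, there are $l$-dimensional subspaces $E_{j2}\ni u_j$ and $E_{j1}\perp E_0+E_{j2}$ such that
\begin{equation}\label{eq:direct}
\R^{d_0}+E_0+E_{j1}+E_{j2}+E_{j'1}+E_{j'2}\quad\text{is a direct sum for }j\neq j'.
\end{equation}
Indeed, proceed by induction on $j$. A generic $E_{j2}$ meets finitely many given subspaces of dimension at most $d_0+3l$ trivially, and it can be taken to contain a unit vector close to $u_j$. The space $(E_0+E_{j2})^\perp$ has dimension $d_0+3l$. Within it, $E_{j1}$ has to meet finitely many subspaces of dimension at most $d_0+2l$ trivially, and a generic choice does so.

Let $e_0,e_{j1},e_{j2}$ be linear isometries of $\R^l$ onto $E_0,E_{j1},E_{j2}$. The last one will be specified below. Let $\alpha\colon[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$, and put $\vartheta:=\frac\pi2\alpha$. Define a path of translations and frames on $[0,3]$ by
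\[
(a_j(s),e_j(s)):=\begin{cases}
\big(0,\ \cos\vartheta(s)\,e_0+\sin\vartheta(s)\,e_{j1}\big),&s\in[0,1],\\
\big(\alpha(s-1)t_ju_j,\ e_{j1}\big),&s\in[1,2],\\
\big(t_ju_j,\ \cos\vartheta(s-2)\,e_{j1}+\sin\vartheta(s-2)\,e_{j2}\big),&s\in[2,3].
\end{cases}
\]
For $\omega\in\R^l$ with $\|\omega\|=\varrho$, the vector $a_j'(s)+e_j'(s)\omega$ is orthogonal to the range of $e_j(s)$. Its length $w_j(s)$ depends neither on $\omega$ nor on the choice of $e_{j2}$. Both facts follow by inspection on each of the three intervals.

\paragraph{The map.}
Choose disjoint open discs $D_j\subset U_{i(j)}$. Let $\sigma\colon M\to[0,3]$ be smooth, supported in their union, and equal to $3$ at some $y_j\in D_j$ for each $j$. Let $b:=\varrho/\sqrt{N_2+1}$. By Whitney's theorem there is an embedding $\iota$ of $M$ into the sphere of radius $b$ in $\R^{N_1}$. For small $\delta>0$, Nash's theorem gives $h\colon M\to\R^{N_0}$ with
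\[
g=\delta^2\big(\mathrm d\sigma^2+\|\mathrm df\|^2+\|\mathrm d\iota\|^2\big)+\|\mathrm dh\|^2.
\]
For large $L$ put $\psi:=\int_0^\sigma(\delta^2L^2-w_j(s)^2)^{1/2}\,\mathrm ds$ on $D_j$, and $\psi:=0$ elsewhere. Define
\begin{align*}
\zeta&:=\big(\psi,\ \sqrt{\delta^2L^2-1}\,(f,\iota),\ Lh\big)\colon M\to\R^{N_2},\\
\omega&:=\Big(\big(b\cos(\zeta_i/b),\,b\sin(\zeta_i/b)\big)_{i\leq N_2},\ \iota\Big)\colon M\to\R^l.
\end{align*}
Then $\omega$ is injective, $\|\omega\|=\varrho$, and $\|\mathrm d\omega\|^2=\|\mathrm d\zeta\|^2+\|\mathrm d\iota\|^2$. Since $\omega$ does not depend on $e_{j2}$, we may now require $e_{j2}\omega(y_j)=\varrho u_j$. Set
\[
F:=f+a_j(\sigma)+e_j(\sigma)\omega\quad\text{on }D_j,\qquad F:=f+e_0\omega\quad\text{elsewhere}.
\]
This map is smooth, takes values in $\Omega$, satisfies $\|F-f\|\leq2\varrho$, and sends $y_j$ to the $j$-th target.

\paragraph{Metric.}
Outside the discs, $\mathrm d\sigma=0$ and $\|\mathrm dF\|^2=\|\mathrm df\|^2+\|\mathrm d\omega\|^2$. On $D_j$, we have $\mathrm df=0$ and $\|\mathrm dF\|^2=w_j(\sigma)^2\mathrm d\sigma^2+\|\mathrm d\omega\|^2$. Substituting the definition of $\zeta$ gives $\|\mathrm dF\|^2=L^2g$ in both cases.

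\paragraph{Injectivity.}
Let $F(x)=F(x')$, and compare components in \eqref{eq:direct}. The $E_0$-component of $F$ is a nonnegative multiple of $e_0\omega$. If it is nonzero, then $\omega(x)=\omega(x')$ because $\|\omega\|$ is constant. Otherwise $x\in D_j$ and $x'\in D_{j'}$ for some $j,j'$. If the $E_{j1}$-component or the $E_{j'1}$-component is nonzero, then $j=j'$ and the same argument applies. In the remaining case,
\[
F(x)=z_{i(j)}+t_ju_j+e_{j2}\omega(x),
\]
and likewise for $x'$. The $E_{j2}$-component is nonzero as $|t_j|<\varrho$. Again $j=j'$ and $\omega(x)=\omega(x')$. So $x=x'$ in all cases.

\paragraph{Tameness.}
Let $x(\cdot)$ be a unit speed geodesic of $g$. Then $t\mapsto F(x(t/L))$ has unit speed. For fixed $\eta$, the maps $\zeta/L$, $f$, $\iota$, $a_j(\sigma)$ and $e_j(\sigma)$ are bounded in $C^3$ as $L\to\infty$. Along $x(t/L)$, the first derivative of $\zeta$ has norm at most $1$. Its second and third derivatives tend to $0$ uniformly, and so do the first three derivatives of the other maps. Hence the second and third derivatives of $F(x(t/L))$ have norms at most $b^{-1}+o(1)$ and $b^{-2}+o(1)$. As $b$ does not depend on $\eta$, taking $L$ large for each $\eta$ gives tameness. \qed

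\subsection{Proposition~\ref{prop:obst}}

(i) Let $U$ be the region bounded by an innermost component of $\Q$. For $p\in\partial U$ let $D_p$ be the largest closed disc in $\overline U$ that contains $p$, and let $z_p$ be its center. An inscribed disc that touches $\partial U$ at two or more points equals $D_p$ for each of them.

The touching points of two different inscribed discs cannot interlace on $\partial U$. Otherwise the corresponding chords would cross inside $U$. The affine function $\varphi$ given by the difference of the powers with respect to the two circles is nonpositive on one chord and nonnegative on the other. So $\varphi$ would vanish on both chords, and the circles would share four points.

Suppose that every $\Pi(z_p)$ is finite and has at least two points. Let $I_0$ be a closed arc between consecutive touching points of one of the discs $D_p$. By the previous paragraphs, if $p$ is interior to such an arc, then so is all of $\Pi(z_p)$. Apply this to the midpoint of $I_j$. It gives an arc $I_{j+1}$ of the same kind, contained in the interior of $I_j$ and of at most half its length. The common point $p$ of all these arcs has $\Pi(z_p)=\{p\}$, a contradiction.

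So some $\Pi(z_p)$ is infinite or equals $\{p\}$. In the first case there is a focal pair by Lemma~\ref{lem:local}(i). In the second case $(z_p,p)$ is focal. If it were not, the proof of that lemma would show that $p$ remains nearest when $z_p$ moves slightly further along the normal, so $D_p$ would not be maximal.

A connected analytic curve other than a circle meets every circle in a finite set, so the second case occurs. As $z_p$ is interior to the convex hull of $\Q$, it is the expectation of a distribution on $\Q$ with invertible covariance. This distribution is smeary by Lemma~\ref{lem:local}(ii).

(ii) By \cite[Theorem 4.18]{Fed59},
\[
\tau_\Q=\inf_{p\neq q}\frac{\|q-p\|^2}{2\dist(q-p,T_p\Q)}.
\]
Hence the reach is upper semicontinuous under $C^1$-convergence. The quantity $b_\Q$ is lower semicontinuous: doubly normal chords converge to doubly normal chords, and they cannot shrink to a point because short chords are uniformly almost tangent. So $\tau_{\Q'}<b_{\Q'}$ for all $\Q'$ that are $C^1$-close to $\Q$.

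Write $\tau:=\tau_{\Q'}$. By \cite[Theorem 3.4]{AKC19}, either $\Q'$ has a chord of length $2\tau$ whose midpoint lies in the medial axis, or some unit speed geodesic has $\|\gamma''(0)\|=1/\tau$. The endpoints of such a chord are nearest to its midpoint, so the chord is doubly normal, which is excluded. In the other case put $p:=\gamma(0)$ and $z:=p+\tau^2\gamma''(0)$. The formula for the reach gives $p\in\Pi(z)$, and $\ip{H_{z,p}\gamma'(0)}{\gamma'(0)}=0$. Thus $(z,p)$ is focal. \qed

\subsection{Corollary~\ref{coro}}

For $\xi=(w,c)\in\mathbb H$, all minimizers of $\varphi_\xi$ on $\Q$ are nondegenerate. For $c>0$ this is \eqref{eq:hess}, and for $c=0$ it is the inequality $\kappa_\Q(p,w)<0$. So the construction of list estimators in Section~\ref{ssec:char} applies with $K=\mathbb H$. It shows that $N(\Q)$ is finite and proves (iii).

Let $\lambda>(1-\eps)^{-1}$. By Lemma~\ref{lem:local}(i) and \eqref{eq:hess}, there is $r>0$ such that $\dist(q,\Pi(\mu))\leq\lambda\|y-\mu\|$ whenever $q\in\Pi(y)$ and $\|y-\mu\|\leq r$. Therefore
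\[
n\,\E\big[\dist(m_n,\Pi(\mu))^2\big]\leq\lambda^2\tr(\Sigma)+\diam(\Q)^2\,n\,\mathbb P(\|\bar Z_n-\mu\|>r).
\]
The variables $n\|\bar Z_n-\mu\|^2$ converge in distribution and have the same expectation as their limit. So they are uniformly integrable, and the last term tends to $0$. This proves (i). Part (ii) follows from Lemma~\ref{lem:local}(i), \eqref{eq:hess} and the delta method. \qed

\end{document}
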